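# Optimal Non-Negative Estimation of the Kullback–Leibler Divergence Between Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator of the Kullback–Leibler (KL) divergence between language models should ideally be unbiased, non-negative, and as precise as Monte Carlo (MC). Amini, Vieira and Cotterell (2025) claimed all three properties for their Rao–Blackwellized estimator, but Re et al. (2026) refuted the variance claim. In this paper, we determine what can be guaranteed instead. We introduce a *reflected* estimator that is unbiased, non-negative, and needs no additional forward passes. With $M$ samples, its standard deviation exceeds that of MC by at most $1/M$, for every pair of models. Among non-negative unbiased estimators that use the same information, this bound is exactly optimal for $M=1$ and optimal within a factor of $2.2$ for every $M$. We also determine the worst-case standard deviation of the Rao–Blackwellized estimator to within two nats for a single sample. Its excess over MC is of order $1/\sqrt M$ and grows with the divergence. Finally, an adaptive version of our estimator keeps a finite-sample guarantee against MC while attaining the asymptotic variance of optimally calibrated control variates.

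## 1 Introduction

The KL divergence is the standard measure of how far one language model has moved from another. It serves as a penalty in reinforcement learning from human feedback and as a loss in distillation. For distributions $p$ and $q$ over the strings of an alphabet $\Sigma$, it is

$$\mathrm{KL}(p\,\|\,q)=\sum_{\boldsymbol y\in\Sigma^*}p(\boldsymbol y)\log\frac{p(\boldsymbol y)}{q(\boldsymbol y)}.$$

For neural models, this sum has to be estimated from samples.

The MC estimator averages the log-ratio over $M$ strings drawn from $p$. It is unbiased, but it can be negative. The estimator of Schulman (2020) is non-negative, but its variance can be far larger. Amini et al. (2025) proposed a Rao–Blackwellized (RB) estimator, which adds up exact next-symbol divergences along each sample and is therefore non-negative. Their main theorem states that RB is unbiased and never has larger variance than MC.

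The second half of that theorem is false. Re et al. (2026) give a counterexample and also observe violations on real models. Term-by-term conditioning was already known to require additional hypotheses in other settings (Glasserman, 1993; Liu et al., 2020). Re et al. treat the difference between MC and RB as a control variate and note that the variance-minimizing coefficient does no worse than MC. However, that coefficient depends on unknown moments, and the resulting estimator can again be negative. Nor is there a black-box way to remove negative values without introducing bias (Jacob and Thiery, 2015).

In this paper, we prove a replacement for the theorem of Amini et al. and show that it is optimal. Let $K$ and $\sigma^2$ be the mean and variance of the log-ratio, so that MC has standard deviation $\sigma/\sqrt M$. All estimators in the following table are unbiased and non-negative.

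| Estimator | Worst-case standard deviation minus $\sigma/\sqrt M$ | Result |
|---|---|---|
| Reflected | at most $1/M$ | Theorem 1 |
| Any estimator using the same information | at least $0.46/M$, and at least $1$ if $M=1$ | Theorem 2 |
| RB, for given $K$ and $\sigma$ | $(\sqrt{\sigma^2+K^2}+\delta)/\sqrt M$, with $0\le\delta\le2$ | Theorem 4 |
| Adaptive, with parameter $B$ | at most $\sqrt2(1+4B)/M$ | Theorem 5 |

When $B$ grows slowly with $M$, the adaptive estimator is also asymptotically at least as precise as MC, as RB, and as their best affine combination.

## 2 Preliminaries

### 2.1 Language Models

A **language model** $p$ is a distribution over $\Sigma^*$, where $\Sigma$ is finite. Our examples use two symbols $a,b\in\Sigma$. We write $\boldsymbol y\succeq\boldsymbol x$ when $\boldsymbol x$ is a prefix of $\boldsymbol y$. The **prefix probability** is $\vec p(\boldsymbol x)=\sum_{\boldsymbol y\succeq\boldsymbol x}p(\boldsymbol y)$. The **next-symbol distribution** on $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$ is given by $\vec p(y\mid\boldsymbol x)=\vec p(\boldsymbol xy)/\vec p(\boldsymbol x)$ and $\vec p(\mathrm{EOS}\mid\boldsymbol x)=p(\boldsymbol x)/\vec p(\boldsymbol x)$. Sums over symbols omit those of $p$-probability zero.

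### 2.2 Monte Carlo KL Estimation

Let $\boldsymbol Y,\boldsymbol Y^{(1)},\dots,\boldsymbol Y^{(M)}$ be independent draws from $p$, and define

$$f=\log\frac pq,\qquad K=\mathbb E f(\boldsymbol Y),\qquad \sigma^2=\operatorname{Var}f(\boldsymbol Y),\qquad \Lambda=\sup_{p(\boldsymbol y)>0}f(\boldsymbol y)\in[0,\infty].$$

We always assume $K<\infty$. Then $f(\boldsymbol Y)$ is integrable, because $\mathbb Ee^{-f(\boldsymbol Y)}\le1$. The **MC estimator** is $\mu_{\rm MC}=\frac1M\sum_m f(\boldsymbol Y^{(m)})$. Schulman's estimator averages $\varphi(f(\boldsymbol Y^{(m)}))$ instead, where

$$\varphi(x)=x-1+e^{-x}\ge0 .$$

We write $\operatorname{sd}$ for standard deviation, $\|X\|_2=(\mathbb EX^2)^{1/2}$, and $x^\pm=\max(\pm x,0)$.

### 2.3 Rao–Blackwellized Estimation

The **RB estimator** is $\mu_{\rm RB}=\frac1M\sum_mA(\boldsymbol Y^{(m)})$, where

$$A(\boldsymbol y)=\sum_{n=1}^{|\boldsymbol y|+1}\mathrm{KL}\big(\vec p(\cdot\mid\boldsymbol y_{<n})\,\|\,\vec q(\cdot\mid\boldsymbol y_{<n})\big).$$

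The last term corresponds to the position at which EOS is drawn.

## 3 Reflected Monte Carlo

We read the $M$ samples, each followed by EOS, as a single stream of symbols $Y_1,\dots,Y_\tau$. Let $\boldsymbol x_t$ be the part of the current sample that precedes $Y_t$, and set

$$\ell_t(y)=\log\frac{\vec p(y\mid\boldsymbol x_t)}{\vec q(y\mid\boldsymbol x_t)},\qquad d_t=\sum_y\vec p(y\mid\boldsymbol x_t)\,\ell_t(y).$$

Our estimator maintains one number, starting from $D_0=0$. At position $t$, it finds the unique $c_t\ge D_{t-1}$ such that

$$\sum_y\vec p(y\mid\boldsymbol x_t)\,\varphi\big((c_t+\ell_t(y))^+\big)=\varphi(D_{t-1})+d_t, \tag{1}$$

and then sets $D_t=(c_t+\ell_t(Y_t))^+$. The **reflected estimator** is

$$\mu_{\rm RF}=\varphi(D_\tau)/M .$$

**Reflection Background.** With $c_t=D_{t-1}$, the recursion would be the CUSUM statistic of Page (1954). For likelihood ratios with continuous paths, the mean of $\varphi$ applied to that statistic is known to equal the accumulated KL divergence. Moustakides (2004) uses this identity in change detection, and the underlying martingale is of the type introduced by Azéma and Yor (1979). For discrete symbols the identity fails, because the log-ratio can overshoot the boundary. Equation (1) uses the next-symbol distributions to correct the overshoot exactly. Our main theorem bounds the cost of this correction, however large the jumps are.

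**Theorem 1.** *For all language models with $K<\infty$ and all $M\ge1$, the reflected estimator is well defined, and:*

*(i) $\mathbb E[\mu_{\rm RF}]=\mathrm{KL}(p\,\|\,q)$ and $\mu_{\rm RF}\ge0$. (unbiasedness and non-negativity)*

*(ii) $\mathbb E[(\mu_{\rm RF}-\mu_{\rm MC})^2]\le(1-e^{-M\Lambda})/M^2$. (closeness to MC)*

*In particular, if $\sigma<\infty$, then*

$$\operatorname{sd}(\mu_{\rm RF})\le\operatorname{sd}(\mu_{\rm MC})+\frac{\sqrt{1-e^{-M\Lambda}}}{M}\le\operatorname{sd}(\mu_{\rm MC})+\frac1M. \tag{2}$$

*Proof.* The full proof is in App. A. It has three steps.

1. **One symbol.** By (1), the difference $U_t$ between $\varphi(D_t)$ and the accumulated log-ratio is a martingale. We bound the variance of each increment by the expected decrease of an explicit potential.
2. **Finitely many symbols.** The potential starts at $1-e^{-M\Lambda}$ and stays non-negative, which bounds $\mathbb EU_t^2$ uniformly in $t$.
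3. **Complete strings.** Martingale convergence carries the mean and the bound to time $\tau$. ∎

**Remarks.** The term $1/M$ does not depend on the divergence, the alphabet, or the lengths of the strings. It is of lower order than $\sigma/\sqrt M$ because the state carries over between samples, so the cost of non-negativity is incurred only once per batch. Unlike Schulman's estimator, $\mu_{\rm RF}$ remains unbiased when $q$ has larger support than $p$.

**Complexity Analysis.** The estimator uses the same forward passes as RB. The left side of (1) is increasing and convex in $c_t$, and the root lies in $[D_{t-1},D_{t-1}+1]$. Bisection to precision $\epsilon$ takes $O(|\overline\Sigma|\log(1/\epsilon))$ operations per position.

## 4 Optimality of the Reflected Estimator

A **path estimator** is a fixed function of the $M$ sampled strings, the next-symbol distributions of $p$ and $q$ at all their prefixes, and an independent random seed. It is *unbiased* if its mean is $K$ for every pair of models with $K<\infty$. MC, RB and the reflected estimator are all unbiased path estimators.

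**Theorem 2.** *Let $T$ be a non-negative unbiased path estimator.*

*(i) Suppose $M=1$. For all $K>0$ and $\epsilon>0$, there is a pair of models with divergence $K$, $\Lambda=K$ and $\sigma=0$ for which $\operatorname{Var}T\ge1-e^{-K}-\epsilon$.*

*(ii) For every $M$, there is a pair with $\sigma=0$ for which $\operatorname{sd}(T)\ge0.46/M$.*

*Proof.* See App. B. ∎

Thus, for $M=1$, the first bound in (2) is exactly minimax for every value of $\Lambda$. Moreover, for any $M$ and any finite $C$, no non-negative unbiased path estimator satisfies $\operatorname{Var}T\le C\operatorname{Var}\mu_{\rm MC}$ for all pairs. An additive term is unavoidable.

For a single sample of fixed length, giving up non-negativity only leads back to MC.

**Proposition 3.** *Let $M=1$, and let $T$ be an unbiased path estimator with zero variance whenever $\sigma=0$. If $p$ is supported on strings of one length, then $\mathbb E[T\mid\boldsymbol Y]=f(\boldsymbol Y)$, and hence $\operatorname{Var}T\ge\sigma^2$.*

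*Proof.* See App. B. ∎

## 5 The Variance of the Rao–Blackwellized Estimator

Theorem 1 also lets us determine how large the variance of RB can be.

**Theorem 4.** *Fix $0<K<\infty$ and $0\le\sigma<\infty$. With the supremum taken over all pairs of models having these values,*

$$\sigma+\sqrt{\sigma^2+K^2}\;\le\;\sup\sqrt M\operatorname{sd}(\mu_{\rm RB})\;\le\;\sigma+\sqrt{\sigma^2+K^2}+2 .$$

*Proof.* See App. C. ∎

So RB has finite variance whenever MC does. However, for every $K>0$ and every $\sigma$, its variance can exceed four times that of MC. When MC is exact, the single-sample variance of RB can approach $K^2$, whereas that of the reflected estimator is at most $1-e^{-K}$.

## 6 Reflected Monte Carlo with Control Variates

In experiments, RB usually has lower variance than MC (Amini et al., 2025; Re et al., 2026). We now obtain these gains while retaining a guarantee for every pair of models.

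**Control Variates.** Let $h(\boldsymbol x,y)\in\mathbb R^k$ be any function we can evaluate that satisfies $\sum_y\vec p(y\mid\boldsymbol x)h(\boldsymbol x,y)=0$. Let $N$ be the sum of $h$ over the positions of $\boldsymbol Y$, including EOS. We call $h$ *square-summable* if the corresponding sum of $\|h\|^2$ has finite mean. The potential-based corrections of Re et al. have the form $N$. The centered next-symbol log-ratio gives $N=f(\boldsymbol Y)-A(\boldsymbol Y)$, and App. C shows that it is square-summable whenever $\sigma<\infty$.

Fix $B>0$, and let $\mathcal B\subset\mathbb R^k$ be the closed ball of radius $\sqrt B$ about zero. Define $N^B$ by stopping the sum just before the first position at which *some* possible symbol would take it outside $\mathcal B$. This is a bounded stopped martingale, so $N^B\in\mathcal B$ and $\mathbb EN^B=0$. Write $f_m$ and $N_m$ for the values of $f$ and $N^B$ on sample $m$.

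**The Adaptive Estimator.** Let $m_0=\min(M,\lceil B^{1/2}M^{3/4}\rceil)$. Run the recursion of §3 separately on the first $m_0$ samples and on the remaining ones. Call the final values of $\varphi(D)$ on the two blocks $X'$ and $X''$. We use $X'$ as a reserve from which corrections are subtracted.

Set $Z_{m_0}=X'$ and $w_{m_0+1}=0$. For $m=m_0+1,\dots,M$, compute

$$\begin{aligned}
I_m&=\mathbf 1\{Z_{m-1}\ge B\},\qquad \lambda_m=I_mw_m,\qquad Z_m=Z_{m-1}-\lambda_m\cdot N_m,\\
g_m&=-2I_m\,(f_m-\lambda_m\cdot N_m-f_{m-1})\,N_m,\qquad G_m=\textstyle\sum_{m_0<j\le m}\|g_j\|^2,\\
w_{m+1}&=\Pi_{\mathcal B}\big(w_m-\sqrt{2B/G_m}\;g_m\big).
\end{aligned}$$

Here $\Pi_{\mathcal B}$ is Euclidean projection, and $w$ stays fixed while $G_m=0$. The **adaptive estimator** is $\mu_{\rm AD}=(Z_M+X'')/M$.

Learning control variates during a simulation is a known idea (Kim and Henderson, 2007), and the update is online gradient descent with adaptive steps (Zinkevich, 2003; Duchi et al., 2011). Reflection and the reserve make these tools compatible with non-negativity.

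**Theorem 5.** *Suppose $\sigma<\infty$. For every $h$, $M$ and $B$:*

*(i) $\mathbb E[\mu_{\rm AD}]=\mathrm{KL}(p\,\|\,q)$ and $\mu_{\rm AD}\ge0$. (unbiasedness and non-negativity)*

*(ii) $\operatorname{sd}(\mu_{\rm AD})\le\operatorname{sd}(\mu_{\rm MC})+\sqrt2(1+4B)/M$. (finite-sample guarantee)*

*If $h$ is square-summable, $B=B_M\to\infty$ and $B_M=o(\sqrt M)$, then also:*

*(iii) $\limsup_{M\to\infty}M\operatorname{Var}\mu_{\rm AD}\le\min_{u\in\mathbb R^k}\operatorname{Var}(f(\boldsymbol Y)-u\cdot N)$. (variance reduction)*

*Proof.* See App. D. ∎

For $N=f-A$, the choices $u=0$ and $u=1$ give MC and RB, and the minimizer is the optimal coefficient of Re et al. In this case, the theorem assumes only finite MC variance, as Amini et al. did.

## 7 Conclusion

No path estimator is simultaneously unbiased, non-negative, and never more variable than MC. Reflection achieves the first two properties and comes within $1/M$ of the third in standard deviation, which is the best possible order. Its adaptive version also recovers, asymptotically, any variance reduction that Rao–Blackwellization offers.

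## Limitations

For $M\ge2$, we only locate the optimal constant between $0.46$ and $1$. The lower bounds do not cover methods that query prefixes outside the sampled strings. Theorem 5(iii) is asymptotic for a fixed pair of models. We assume that (1) is solved exactly, we do not treat gradients, and we report no experiments.

## A Reflected Estimator

For $D\ge0$, let $W(D)=1-(1-e^{-D})^2=e^{-D}(2-e^{-D})$, which lies in $(0,1]$.

**Lemma 6.** *Let $D\ge0$, and let $\ell$ be a random variable with finitely many real values and $\mathbb Ee^{-\ell}\le1$. There is a unique $c\ge D$ for which $D'=(c+\ell)^+$ satisfies $\mathbb E\varphi(D')=\varphi(D)+\mathbb E\ell$, and $c\le D+e^{-D}$. Moreover, with $\Delta=\varphi(D')-\varphi(D)-\ell$, every $\theta\in[0,1]$ satisfies*

$$\mathbb E\Delta^2+\mathbb E\big[(1-\theta e^{\ell})W(D')\big]\le(1-\theta)W(D). \tag{3}$$

*Proof.* **The root.** Let $F(c)=\mathbb E\varphi((c+\ell)^+)$. Since $\mathbb Ee^{-\ell}\le1$, we have $\ell\ge0$ with positive probability. Hence the continuous function $F$ is strictly increasing on $[0,\infty)$. The inequalities $x-1\le\varphi(x^+)\le\varphi(x)$ give

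$$F(D)\le D+\mathbb E\ell-1+e^{-D}\,\mathbb Ee^{-\ell}\le\varphi(D)+\mathbb E\ell\le F(D+e^{-D}).$$

This proves the claims about $c$.

**Three identities.** Define the constants

$$g=e^{-D},\qquad\gamma=e^{-c},\qquad\eta=c-D\ge0,\qquad\nu=\eta+1-g,\qquad\rho=\gamma+\nu-1,$$

and the random variables $R=(c+\ell)^-$ and $H=1-e^{-D'}$. Then $D'=c+\ell+R$ and $RH=0$.

First, $\Delta=R-H+\nu$. Since $\mathbb E\Delta=0$, we have $\mathbb E(H-R)=\nu$ and $\mathbb E\Delta^2=\mathbb ER^2+\mathbb EH^2-\nu^2$. As $W(D')=1-H^2$,

$$\mathbb E\Delta^2+\mathbb EW(D')=1-\nu^2+\mathbb ER^2. \tag{4}$$

Second, because $RH=0$,

$$\gamma e^{-\ell}=e^R(1-H)=e^R-H=\varphi(-R)+1+R-H.$$

Taking expectations and using $\mathbb Ee^{-\ell}\le1$ gives

$$\mathbb E\varphi(-R)\le\rho. \tag{5}$$

Third, $e^\ell W(D')=\gamma e^{-R}(1+H)=\gamma(e^{-R}+H)$. Therefore

$$\mathbb E[e^\ell W(D')]=\gamma\big(\mathbb E\varphi(R)+1+\nu\big). \tag{6}$$

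**The inequality.** For $r\ge0$, both $2\varphi(-r)$ and $\varphi(r)+\varphi(-r)=2\cosh r-2$ are at least $r^2$. Taking their convex combination with weight $\theta\gamma\in[0,1]$ on the second gives

$$R^2-\theta\gamma\,\varphi(R)\le(2-\theta\gamma)\,\varphi(-R).$$

By (4)–(6), the left side of (3) is thus at most

$$\Psi(\theta)=1-\nu^2+(2-\theta\gamma)\rho-\theta\gamma(1+\nu).$$

Both $\Psi$ and the right side of (3) are affine in $\theta$, so it suffices to check the endpoints.

At $\theta=1$, expanding gives $\Psi(1)=-(\gamma+\nu-1)^2\le0$.

At $\theta=0$, the relation $\gamma=ge^{-\eta}$ gives $\rho=\eta(1-g)+g\varphi(\eta)$. Since $g\le1$ and $\varphi(\eta)\le\eta^2/2$,

$$2\rho\le2\eta(1-g)+\eta^2=\nu^2-(1-g)^2.$$

Hence $\Psi(0)\le1-(1-g)^2=W(D)$. ∎

**Proof of Theorem 1.** The length $\tau$ is almost surely finite. Pad the stream by setting $\ell_t=0$ for $t>\tau$, which leaves $D_t$ unchanged. Let $\mathcal F_t$ be the finite $\sigma$-field generated by the first $t$ symbols. We have $\mathbb E[e^{-\ell_t(Y_t)}\mid\mathcal F_{t-1}]\le1$, since for $t\le\tau$ this is a sum of next-symbol probabilities under $q$. So Lemma 6 applies conditionally at every step, and $c_t$ is well defined.

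Set

$$S_t=\sum_{j\le t}\ell_j(Y_j),\qquad U_t=\varphi(D_t)-S_t,\qquad\theta_t=e^{S_t-M\Lambda},$$

with $\theta_t=0$ if $\Lambda=\infty$. For finite $\Lambda$, the inequality $p\le e^\Lambda q$ implies $\vec p\le e^\Lambda\vec q$. Each complete or partial sample therefore contributes at most $\Lambda$ to $S_t$, and so $\theta_t\in[0,1]$.

By (1), $U_t$ is a martingale with $U_0=0$. Apply (3) with $\theta=\theta_{j-1}$, noting that $\theta_j=\theta_{j-1}e^{\ell_j(Y_j)}$, and sum over $j\le t$. Orthogonality of martingale increments gives

$$\mathbb EU_t^2+\mathbb E[(1-\theta_t)W(D_t)]\le(1-\theta_0)W(0)=1-e^{-M\Lambda}. \tag{7}$$

The second term is non-negative, so $U_t$ is bounded in $L^2$. It therefore converges in $L^2$ to its almost sure limit $U_\tau=M(\mu_{\rm RF}-\mu_{\rm MC})$. It follows that $\mathbb EU_\tau=0$ and $\mathbb EU_\tau^2\le1-e^{-M\Lambda}$.

Since $\varphi\ge0$ and MC is unbiased, this proves (i) and (ii). The triangle inequality gives (2). ∎

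## B Lower Bounds

For a prefix with $\vec p(\boldsymbol x)>0$, define

$$V(\boldsymbol x)=\mathbb E[f(\boldsymbol Y)\mid\boldsymbol Y\succeq\boldsymbol x]-\log\frac{\vec p(\boldsymbol x)}{\vec q(\boldsymbol x)}.$$

This is the KL divergence between the two distributions over continuations of $\boldsymbol x$, so $V(\boldsymbol x)\ge0$. Let $E_{\boldsymbol x}$ be the event that at least one sample has prefix $\boldsymbol x$.

**Lemma 7.** *Every non-negative unbiased path estimator satisfies $\mathbb E[T\mathbf 1_{E_{\boldsymbol x}}]\ge\vec p(\boldsymbol x)V(\boldsymbol x)$.*

*Proof.* Define $q'(\boldsymbol y)=p(\boldsymbol y)\vec q(\boldsymbol x)/\vec p(\boldsymbol x)$ for $\boldsymbol y\succeq\boldsymbol x$, and $q'=q$ elsewhere. Then $q'$ is a language model, and

$$\mathrm{KL}(p\,\|\,q)-\mathrm{KL}(p\,\|\,q')=\vec p(\boldsymbol x)V(\boldsymbol x).$$

Let $T'$ be the output for $(p,q')$ with the same samples and seed. The next-symbol distributions of $q$ and $q'$ differ only at $\boldsymbol x$ and its extensions, so $T=T'$ outside $E_{\boldsymbol x}$. Unbiasedness and $T'\ge0$ give

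$$\vec p(\boldsymbol x)V(\boldsymbol x)=\mathbb E[(T-T')\mathbf 1_{E_{\boldsymbol x}}]\le\mathbb E[T\mathbf 1_{E_{\boldsymbol x}}].\qquad∎$$

**Proof of Theorem 2.** Let $p$ be supported on $\{a,a^2,\dots,a^J\}$. Let $q=e^{-K}p$ on these strings, with its remaining mass on $a^{J+1}$. Then $f(\boldsymbol Y)=K$ almost surely, so $\sigma=0$ and $\Lambda=K$.

Put $\kappa=e^K-1$. If $\boldsymbol x=a^n$ has $\vec p(\boldsymbol x)=s>0$, then $\vec q(\boldsymbol x)=e^{-K}(s+\kappa)$. Lemma 7 becomes

$$\mathbb E[T\mathbf 1_{E_{\boldsymbol x}}]\ge\Gamma(s):=s\log(1+\kappa/s). \tag{8}$$

The function $\Gamma$ is concave, with $\Gamma(0)=0$ and $\Gamma(1)=K$.

*(i)* We use a majorization argument of the kind familiar from martingale maximal inequalities (Blackwell and Dubins, 1963). Take $p$ uniform and let $\boldsymbol z_j=a^{J-j+1}$, so that $\vec p(\boldsymbol z_j)=j/J$. The numbers

$$\xi_j=J\big(\Gamma(j/J)-\Gamma((j-1)/J)\big)$$

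are non-increasing. Let $\xi$ equal $\xi_j$ when $\boldsymbol Y^{(1)}=\boldsymbol z_j$. Then

$$\xi=\xi_J+\sum_{j<J}(\xi_j-\xi_{j+1})\mathbf 1_{E_{\boldsymbol z_j}},\qquad\mathbb E[\xi\mathbf 1_{E_{\boldsymbol z_j}}]=\Gamma(j/J),\qquad\mathbb E\xi=K=\mathbb ET.$$

Together with (8), these imply $\mathbb E[(T-\xi)\xi]\ge0$. Hence $\mathbb ET^2\ge\mathbb E\xi^2$.

As $J\to\infty$, the step functions equal to $\xi_j$ on $((j-1)/J,j/J]$ converge pointwise to $\Gamma'$. Direct differentiation shows that

$$\Gamma'(s)^2=\frac{d}{ds}\Big[s\log^2(1+\kappa/s)\Big]+\frac{\kappa^2}{(s+\kappa)^2}.$$

By Fatou's lemma,

$$\liminf_{J\to\infty}\mathbb E\xi^2\ge\int_0^1\Gamma'(s)^2\,ds=K^2+\frac\kappa{1+\kappa}=K^2+1-e^{-K}.$$

Taking $J$ large proves (i).

*(ii)* Take $J=2$, $K=0.9/M$, $\boldsymbol x=aa$ and $p(aa)=0.1/M$. Then $\mathbb P(E_{\boldsymbol x})\le0.1$, so $\operatorname{sd}(\mathbf 1_{E_{\boldsymbol x}})\le0.3$. Since $\kappa\ge K$, inequality (8) gives

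$$\mathbb E[(T-K)\mathbf 1_{E_{\boldsymbol x}}]\ge\frac{0.1\log10-0.09}{M}>\frac{0.14}M.$$

By Cauchy–Schwarz, $\operatorname{sd}(T)\ge0.14/(0.3M)>0.46/M$. ∎

**Proof of Proposition 3.** The support of $p$ is finite, so $\Lambda<\infty$. For $\boldsymbol y$ in this support, consider moving $q$-mass $q(\boldsymbol y)-e^{-\Lambda}p(\boldsymbol y)\ge0$ from $\boldsymbol y$ to $\boldsymbol ya$. All strings in the support have the same length, so this changes the estimator's input only when $\boldsymbol y$ is sampled.

If we make this change for every $\boldsymbol y$, the log-ratio becomes the constant $\Lambda$, and the estimator must output $\Lambda$ almost surely. If we make it for a single $\boldsymbol y$, the estimator sees that same input on sampling $\boldsymbol y$, and again outputs $\Lambda$.

The single change thus raises the estimator's mean by $p(\boldsymbol y)(\Lambda-\mathbb E[T\mid\boldsymbol Y=\boldsymbol y])$. It raises the divergence by $p(\boldsymbol y)(\Lambda-f(\boldsymbol y))$. By unbiasedness, the two increases are equal. ∎

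## C Rao–Blackwellized Estimator

**Proof of Theorem 4.** By independence, it suffices to take $M=1$.

**Upper bound.** In the notation of App. A, let $X_t=\varphi(D_t)$ and $A_t=\sum_{j\le t}d_j$. By (1), $X_t-A_t$ is a martingale. We use the standard second-moment computation for non-negative submartingales. Since $X_{t-1}\ge0$ and $d_t\ge0$,

$$\mathbb EX_t^2=\mathbb E(X_{t-1}+d_t)^2+\mathbb E\operatorname{Var}(X_t\mid\mathcal F_{t-1})\ge\mathbb EX_{t-1}^2+\mathbb E\operatorname{Var}(X_t\mid\mathcal F_{t-1}).$$

Summing gives $\|X_t-A_t\|_2\le\|X_t\|_2$.

Because $V\ge0$, we have $S_t\le\mathbb E[f(\boldsymbol Y)\mid\mathcal F_t]$. Also $U_t=\mathbb E[U_\tau\mid\mathcal F_t]$. Therefore

$$0\le X_t\le\mathbb E[f(\boldsymbol Y)+U_\tau\mid\mathcal F_t],$$

and Jensen's inequality with Theorem 1 gives $\|X_t\|_2\le\sqrt{\sigma^2+K^2}+1$. By (7),

$$\|S_t-A_t\|_2\le\|U_t\|_2+\|X_t-A_t\|_2\le\sqrt{\sigma^2+K^2}+2.$$

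The martingale $S_t-A_t$ is thus bounded in $L^2$, which proves the square-summability claimed in §6. Its limit $f(\boldsymbol Y)-A(\boldsymbol Y)$ obeys the same bound. The upper bound follows from $\operatorname{sd}(A)\le\sigma+\|f-A\|_2$.

**Lower bound.** For $\epsilon\in(0,1)$ and positive numbers $\beta_0,\beta_1,\dots$, define

$$p(a^n)=\epsilon(1-\epsilon)^n,\qquad q(a^n)=e^{-\beta_n}p(a^n),\qquad q(a^nb)=(1-e^{-\beta_n})p(a^n).$$

After $a^n$, both models emit $a$ with probability $1-\epsilon$, and the next-symbol divergence is $\epsilon\beta_n$. Hence $f(a^n)=\beta_n$ and $A(a^n)=\epsilon\sum_{j=0}^n\beta_j$.

If $\sigma=0$, take $\beta_n=K$. Then $\operatorname{sd}(A)=K\sqrt{1-\epsilon}$, which tends to $K$ as $\epsilon\to0$.

If $\sigma>0$, let $s$ be the positive root of

$$(1-\epsilon)s^2K^2=\sigma^2\big(1-(1-\epsilon)(2s+\epsilon s^2)\big). \tag{9}$$

Both sides are positive, so $(1-\epsilon)s<1/2$. Take $\beta_n=\alpha r^n$, with $r=1+\epsilon s$ and $\alpha=K(1-(1-\epsilon)s)>0$. Summing geometric series gives

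$$\mathbb Er^{|\boldsymbol Y|}=\frac1{1-(1-\epsilon)s},\qquad\mathbb Er^{2|\boldsymbol Y|}=\frac1{1-(1-\epsilon)(2s+\epsilon s^2)}.$$

So $\mathbb Ef=K$ and, by (9), $\operatorname{Var}f=\sigma^2$. Moreover $A=(rf-\alpha)/s$, which gives $\operatorname{sd}(A)=r\sigma/s$.

As $\epsilon\to0$, the root $s$ tends to the positive solution of $s^2K^2=\sigma^2(1-2s)$, and $r\to1$. For that solution, $\sigma/s=\sigma+\sqrt{\sigma^2+K^2}$. ∎

## D Adaptive Estimator

**Proof of Theorem 5.** Set $I_m$, $w_m$, $\lambda_m$, $g_m$ and $G_m$ to zero for $m\le m_0$. The variables $I_m$, $w_m$ and $\lambda_m$ are determined by the first $m-1$ samples.

*(i)* We have $|\lambda_m\cdot N_m|\le B$, and $\lambda_m=0$ unless $Z_{m-1}\ge B$. By induction, $Z_m\ge0$, so $\mu_{\rm AD}\ge0$. Applying Theorem 1 to the two blocks gives

$$M\mu_{\rm AD}=\sum_{m=1}^M(f_m-\lambda_m\cdot N_m)+U'+U'',$$

where $U'$ and $U''$ are independent, have mean zero, and each have variance at most $1$. Each summand has conditional mean $K$ given the earlier samples. This proves unbiasedness.

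*(ii)* Define the convex quadratic $v_B(u)=\operatorname{Var}(f(\boldsymbol Y)-u\cdot N^B)$, and let $Q=\sum_m\mathbb Ev_B(\lambda_m)$. The centered summands above are orthogonal, so

$$M\operatorname{sd}(\mu_{\rm AD})\le\sqrt Q+\sqrt2. \tag{10}$$

We use the regret bound of Zinkevich (2003). Projected gradient descent on a closed convex set of diameter $\delta$, with non-increasing steps $\eta_m$, satisfies

$$\sum_mg_m\cdot(w_m-u)\le\frac{\delta^2}{2\eta_M}+\frac12\sum_m\eta_m\|g_m\|^2$$

for every sequence $(g_m)$ and every $u$ in the set. Here $\delta=2\sqrt B$ and $\eta_m=\sqrt{2B/G_m}$, and rounds with $G_m=0$ are omitted. Since $\|g_m\|^2/\sqrt{G_m}\le2(\sqrt{G_m}-\sqrt{G_{m-1}})$, the right side is at most $\sqrt{8BG_M}$.

Given the first $m-1$ samples, $g_m$ has mean $I_m\nabla v_B(w_m)$, because $\mathbb EN^B=0$. For $m>m_0$, its conditional second moment is at most $4B\big(v_B(\lambda_m)+(K-f_{m-1})^2\big)$. Thus $\mathbb EG_M\le4B(Q+M\sigma^2)$.

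Now $v_B(\lambda_m)=I_mv_B(w_m)+(1-I_m)\sigma^2$. Convexity of $v_B$, the regret bound and Jensen's inequality give, for every fixed $u\in\mathcal B$,

$$Q\le\sum_{m=1}^M\mathbb E\big[I_mv_B(u)+(1-I_m)\sigma^2\big]+4\sqrt2\,B\sqrt{Q+M\sigma^2}. \tag{11}$$

Taking $u=0$ gives $Q-M\sigma^2\le4\sqrt2B(\sqrt Q+\sigma\sqrt M)$. Hence

$$\sqrt Q\le\sigma\sqrt M+4\sqrt2B. \tag{12}$$

Combining (10) and (12) proves (ii).

*(iii)* If $K=0$, then $\sigma=0$ and the claim follows from (ii). Suppose $K>0$. The assumptions on $B$ imply $m_0/M\to0$ and $m_0/(B\sqrt M)\to\infty$.

Every $Z_m$ has mean $m_0K$. By Theorem 1 and orthogonality, its variance is at most $(\sigma\sqrt{m_0}+1)^2+MB^2$. For large $M$, Chebyshev's inequality gives

$$\max_{m>m_0}\mathbb P(I_m=0)\le\frac{(\sigma\sqrt{m_0}+1)^2+MB^2}{(m_0K-B)^2}\longrightarrow0.$$

Therefore $\sum_m\mathbb E(1-I_m)=o(M)$. By (12), the last term of (11) is also $o(M)$.

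Next, $\mathbb E\|N-N^B\|^2$ equals the expected sum of $\|h\|^2$ over the positions removed by stopping. The alphabet is finite, so on any fixed string no position is removed once $B$ is large enough. Square-summability and dominated convergence give $N^B\to N$ in $L^2$.

Finally, any fixed $u\in\mathbb R^k$ lies in $\mathcal B$ for large $M$. Hence (11) yields

$$\limsup_{M\to\infty}Q/M\le\operatorname{Var}(f(\boldsymbol Y)-u\cdot N).$$

Minimizing over $u$ and applying (10) completes the proof. ∎
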